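# 无线搜索修正FR方法在非退化Pareto点附近的加速阈值

Claude

*Autonomous unpublished manuscript*

**摘要:** 本文研究MVFR共轭梯度法取充分小的 $1/L$ 量级常数步长时的收敛速度。对条件数为 $\kappa=L/\mu$ 的强凸二次函数, 当 $t_1<1$、$t_1=1$、$t_1>1$ (且 $t_2\ge t_1^2$) 时, 每提高一位精度所需的最坏迭代次数分别为 $\kappa$、$\kappa^{2/3}$、$\kappa^{1/2}$ 阶。若各约化Hessian矩阵正定 ($t_1\le1$) 或成比例 ($t_1>1$), 这些速率在多目标问题的非退化Pareto临界点附近仍成立。加入适当的保护项后, 加速结论无需比例条件。常数依赖于参数及各Hessian矩阵的差异。

**关键词:** 向量优化; 共轭梯度方法; 常数步长; 加速

## An Acceleration Threshold for a Modified Fletcher-Reeves Method without Line Search near Nondegenerate Pareto Points

**Abstract:** The modified Fletcher-Reeves (MVFR) parameter of Luo and Peng has a factor $t_1$ in its numerator and a secant term of weight $t_2>t_1$ in its denominator. We determine its speed when the line search is replaced by a sufficiently small constant step of order $1/L$. On strongly convex quadratics with condition number $\kappa=L/\mu$, the worst-case number of iterations per digit has order $\kappa$ for $t_1<1$, $\kappa^{2/3}$ for $t_1=1$, and $\kappa^{1/2}$ for $t_1>1$, $t_2\ge t_1^2$. In the last case we find the leading constant. The same rates hold near a nondegenerate Pareto critical point of a $C^2$ multiobjective problem, with every objective decreasing at every step, if the reduced Hessians are positive definite ($t_1\le1$) or proportional ($t_1>1$). A large enough safeguard on the secant term gives the order $\kappa^{1/2}$ near every such point, even for nonconvex objectives. The constants depend on the parameters and on the mismatch between the Hessians. No restart and no estimate of $\mu$ is used.

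**Key words:** Vector optimization; Conjugate gradient method; Constant step size; Acceleration

## 0 Introduction

A nonlinear conjugate gradient (CG) method minimizes $f:\mathbb R^n\to\mathbb R$ by the iteration
$$x^{k+1}=x^k+\alpha_kd^k,\qquad d^1=-\nabla f(x^1),\qquad d^k=-\nabla f(x^k)+\beta_kd^{k-1}.$$
The Fletcher-Reeves (FR) choice [1] is $\beta_k=\|\nabla f(x^k)\|^2/\|\nabla f(x^{k-1})\|^2$. With exact line searches on a quadratic of condition number $\kappa$, it needs $O(\sqrt\kappa)$ iterations per digit of accuracy, against $O(\kappa)$ for steepest descent.

Lucambio Pérez and Prudente [2] carried CG methods over to vector optimization. They recently showed that the vector FR method can lose descent under the strong Wolfe conditions, even on two convex quadratics [3]. Descent can be enforced by enlarging the denominator, as in the VFR parameter of Yahaya and Kumam [4]. Adapting a correction from [6], Luo and Peng [5] proposed
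$$\beta_k^{MVFR}=\frac{t_1\|v(x^k)\|^2}{\|v(x^{k-1})\|^2+t_2\,|\psi(x^k,d^{k-1})-\psi(x^{k-1},d^{k-1})|},\qquad t_2>t_1>0,\tag{0.1}$$
where $\psi$ and $v$ are recalled in Section 1. They also gave two companion parameters, MVCD and MVPRP, and two hybrids, Nhyb1 and Nhyb2. The directions from (0.1) satisfy the sufficient descent condition for arbitrary step sizes. The convergence theory of (0.1) in [5], however, uses Wolfe searches and $t_1<\sqrt6/3$, and gives no rate.

Under a Wolfe search, the secant term in (0.1) is at least a fixed fraction of $|\psi(x^{k-1},d^{k-1})|$. With a short constant step, it instead measures the curvature along the accumulated direction, and so acts as a feedback on the momentum. This leads to our question: *if the line search is removed, can this feedback select an accelerating momentum by itself?*

CG methods without line search were studied in [7] and, for several objectives, in [8], with the aim of global convergence. Multiobjective steepest descent has the $O(\kappa)$ bound [9], and the accelerated method of [10] relies on extrapolation and a different subproblem. For one objective, Polyak's tuning of the heavy-ball method [11] requires the smallest eigenvalue. The adaptive method of [13] requires the optimal value, and that of [14] estimates the smallest eigenvalue and accelerates locally. The closest work is that of Wang and Ye [12], who run the scalar FR method with a constant step. Their accelerated bound on quadratics assumes that all gradients so far are linearly independent, and it contains the condition number of the matrix of normalized gradients. We know of no published accelerated rate for a vector CG method.

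We show that the answer changes at $t_1=1$, just outside the range of [5]. Let $\varepsilon=\alpha\mu$, where $\alpha$ is a sufficiently small constant step and $\mu$ is the smallest relevant curvature. On quadratics the error decays like $e^{-\rho k}$, and in the worst case
$$\rho\asymp\varepsilon\quad(t_1<1),\qquad\rho\asymp\varepsilon^{2/3}\quad(t_1=1),\qquad\rho\sim\sqrt{(t_1-1)\varepsilon/t_2}\quad(t_1>1,\ t_2\ge t_1^2).$$
These orders persist near nondegenerate Pareto critical points under Assumption 3.1. For $t_1>1$, that assumption asks for proportional reduced Hessians or for a safeguard on the secant term. The effect is specific to (0.1): with a constant step, VFR and the other four methods of [5] need order $\kappa$ iterations per digit for all fixed parameter values.

Section 1 fixes the notation. Section 2 states the algorithm and its quadratic model. Section 3 proves the rates, Section 4 gives matching examples, and Section 5 concludes.

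## 1 Preliminaries

Let $F=(F_1,\dots,F_m):\mathbb R^n\to\mathbb R^m$ be of class $C^2$, with $m\le n$ and ordering cone $\mathbb R^m_+$. Define
$$\psi(x,d)=\max_i\langle\nabla F_i(x),d\rangle,\qquad v(x)=\arg\min_d\left\{\psi(x,d)+\tfrac12\|d\|^2\right\}.$$
Then $-v(x)$ is the point of least norm in the convex hull of the gradients, $\psi(x,v(x))=-\|v(x)\|^2$, and $x$ is Pareto critical if and only if $v(x)=0$; see [3, 15].

**Definition 1.1.** A critical point $x^*$ is *nondegenerate* if the following hold.

- (i) The vectors $\nabla F_i(x^*)$ are affinely independent, and $\sum_iw_i^*\nabla F_i(x^*)=0$ with all $w_i^*>0$ and $\sum_iw_i^*=1$.
- (ii) Let $\Pi$ be the orthogonal projector onto $E=\{d:\langle\nabla F_i(x^*),d\rangle=0\ \forall i\}$, and let $A_i=\Pi\nabla^2F_i(x^*)|_E$ be the *reduced Hessians*. Then $A=\sum_iw_i^*A_i$ is positive definite.

The individual $A_i$ may be indefinite. We write $\mu$ and $L$ for the extreme eigenvalues of $A$, and $\kappa=L/\mu$. The mismatch between the Hessians is measured by the least value $a$ and the greatest value $b$ of $\langle d,A_id\rangle/\langle d,Ad\rangle$ over all $i$ and all $d\in E\setminus\{0\}$. Thus $a\le1\le b$.

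**Lemma 1.1.** *Near a nondegenerate point $x^*$, the map $v$ is $C^1$ and $v(x)=-\sum_iw_i(x)\nabla F_i(x)$, with continuous convex weights satisfying $w(x^*)=w^*$. Moreover,*
$$\langle\nabla F_i(x),v(x)\rangle=-\|v(x)\|^2\quad\forall i,\qquad Dv(x^*)=-\Pi\sum_iw_i^*\nabla^2F_i(x^*),$$
*and $\|v(x)-\Pi v(x)\|=o(1)\|v(x)\|$ as $x\to x^*$.*

*Proof.* By affine independence, the point of least norm in the affine hull of the gradients has $C^1$ barycentric coordinates. They equal $w^*$ at $x^*$, so they are positive nearby, and this point is $-v(x)$. It is orthogonal to all differences of gradients, which gives the first identity. Let $\Pi(x)$ project onto the orthogonal complement of these differences. Then $\Pi(x^*)=\Pi$ and $v(x)=-\Pi(x)\sum_iw_i^*\nabla F_i(x)$. The remaining assertions follow. $\square$

## 2 A modified Fletcher-Reeves algorithm with constant step size

Write $v^k=v(x^k)$. For $M\ge0$, let
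$$\begin{aligned}\sigma_k&=\max\left\{|\psi(x^k,d^{k-1})-\psi(x^{k-1},d^{k-1})|,\ M|\langle v^k-v^{k-1},d^{k-1}\rangle|\right\},\\ \beta_k&=\frac{t_1\|v^k\|^2}{\|v^{k-1}\|^2+t_2\sigma_k}.\end{aligned}\tag{2.1}$$
The choice $M=0$ is exactly MVFR. A positive $M$ is the safeguard mentioned above.

**Algorithm 2.1.**

Step 1. Choose $x^1\in\mathbb R^n$, $t_2>t_1>0$, $M\ge0$ and $\alpha>0$. Set $k:=1$.

Step 2. Compute $v^k$. If $v^k=0$, stop.

Step 3. Set $d^1=v^1$, or $d^k=v^k+\beta_kd^{k-1}$ with (2.1) if $k\ge2$.

Step 4. Set $x^{k+1}=x^k+\alpha d^k$, increase $k$ by one, and return to Step 2.

We analyze the algorithm through a quadratic model. Fix $t>0$ and $0<T_-\le T_+$.

- If $t>1$, we require $T_-=T_+=T\ge t^2$, and put $h_*=(t-1)/T$ and $\bar h=t^2/(3T)$. Then $h_*\le\frac34\bar h\le\frac14$.
- If $t\le1$, we put $h_*=0$ and fix any $\bar h\in(0,\min\{1/3,1/T_-\}]$.

In statements about the model, $c$ and $C$ denote positive constants that depend only on $t,T_\pm,\bar h$. The number $\delta\le\min\{1/10,\sqrt{\bar h}\}$ is taken sufficiently small in terms of the same data, and $\ell_0:=4\sin^2(\delta/2)\le\delta^2$.

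**Definition 2.1.** Let $H$ be symmetric with spectrum in $[\varepsilon,\ell_0]$, where $\varepsilon>0$. A *model step* is
$$g_{k+1}=g_k+Hd_k,\qquad d_{k+1}=-g_{k+1}+\tau_k\nu_kd_k,\qquad\tau_k=\frac t{1+T_kh_k},\tag{2.2}$$
where $T_k\in[T_-,T_+]$ is arbitrary and
$$r_k=\|g_k\|^2,\qquad\nu_k=1+u_k=\frac{r_{k+1}}{r_k},\qquad h_k=\frac{\langle d_k,Hd_k\rangle}{r_k},\qquad q_k=-\frac{\langle g_k,d_k\rangle}{r_k}.$$
A *model sequence* consists of such steps, starting from $g_1\ne0$, $h_1\le\bar h$ and $q_1\ge1$. We put $f_k=\frac12\langle g_k,H^{-1}g_k\rangle$ and $S_N=\sum_{k=1}^N\log\tau_k$.

For one strongly convex quadratic with $\alpha L\le\ell_0$, Algorithm 2.1 is a model sequence from every nonoptimal start. Here $H=\alpha\nabla^2F$, $t=t_1$ and $T_k=t_2\max\{1,M\}$, with $t_2\ge t_1^2$ if $t_1>1$.

**Lemma 2.1.** *There is a constant $h'<\bar h$ with the following properties.*

- (i) *If $h_k\le\bar h$, a model step gives $|u_k|\le3\delta$ and $h_{k+1}\le h'$. For $t>1$, the hypothesis $h_k\le1$ suffices.*
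- (ii) *Every model sequence satisfies $1\le q_k\le\varepsilon^{-1/2}$, $1-\tau_kh_k\ge c$, and*
$$2\varepsilon\sum_{k=1}^N\left(q_k-\tfrac12\right)\le\log\frac{f_1}{f_{N+1}},\qquad\sum_{k=1}^N\frac{1-\tau_kh_k}{q_{k+1}}\le-S_N+\frac12\log\frac1\varepsilon.\tag{2.3}$$

*Proof.* (i) Since $\|Hd_k\|^2\le\delta^2h_kr_k$, we have $|\sqrt{\nu_k}-1|\le\delta$. The triangle inequality in the $H$-norm gives
$$\sqrt{h_{k+1}}\le\delta+(1+\delta)\tau_k\sqrt{h_k}.\tag{2.4}$$
For $t>1$, we have $\tau_k\sqrt{h_k}\le t/(2\sqrt T)<\sqrt{\bar h}$. For $t\le1$, the function $\sqrt h/(1+T_-h)$ increases on $[0,\bar h]$, and its value at $\bar h$ is below $\sqrt{\bar h}$. Thus (i) holds for small $\delta$.

(ii) As in Al-Baali's analysis [16], (2.2) gives $q_{k+1}=1+\tau_k(q_k-h_k)$, so $q_k\ge1$. Also $\varepsilon q_k^2\le\varepsilon\|d_k\|^2/r_k\le h_k\le1$. The product $\tau_kh_k$ is at most $1/t$ if $t>1$, and at most $1/3$ otherwise. The first inequality in (2.3) follows from
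$$f_k-f_{k+1}=r_k(q_k-h_k/2),\qquad r_k\ge2\varepsilon f_k.$$
For the second, sum the inequalities
$$\log\frac{\tau_kq_k}{q_{k+1}}=\log\left(1-\frac{1-\tau_kh_k}{q_{k+1}}\right)\le-\frac{1-\tau_kh_k}{q_{k+1}}.\qquad\square$$

**Remark 2.1.** For $t>1$, the factor $\tau_k$ exceeds one when $h_k<h_*$ and is below one when $h_k>h_*$, much like a thermostat in molecular dynamics [17]. By (2.3), convergence is fast if the accumulated damping $-S_N$ is small. The difficulty is to show that oscillations in the large eigenvalues cannot sustain the damping. An error of even $\delta^4$ per step would be too large, because $\sqrt\varepsilon$ can be arbitrarily smaller.

## 3 Convergence analysis

For the vector problem we use the following assumption.

**Assumption 3.1.** The point $x^*$ is nondegenerate, and one of the following holds.

- (A1) $t_1\le1$, $M=0$ and $a>0$. Put $T_-=t_2a$, $T_+=t_2b$ and $\bar h=\min\{1/(3b),1/T_-\}$.
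- (A2) $t_1>1$, $t_2\ge t_1^2$, $M=0$, and every $A_i$ is a multiple of $A$. Put $T=t_2b$.
- (A3) $t_1>1$, $t_2\ge t_1^2$ and $M\ge\max\{b,-a\}$. Put $T=t_2M$.

In all cases $t=t_1$ and $b\bar h\le1/3$.

**Remark 3.1.** Case (A2) covers $m=1$, and objectives with a common Hessian after arbitrary positive rescaling. If all $F_i$ are convex, then $0\preceq A_i\preceq A/w_i^*$. Hence $M=1/\min_iw_i^*$ is admissible in (A3), whatever the value of $\kappa$.

We first treat the model. In the next three lemmas, $t\ge1$ and a model sequence is fixed. Sums over $k$ run from $1$ to $N$, and
$$\xi_k=|h_k-h_*|+|u_k|,\qquad X=1+\sum_k\xi_k^2.$$
Note that $|\tau_k\nu_k-1|\le C\xi_k$.

Work in an orthonormal eigenbasis of $H$, and write each eigenvalue as $\lambda=4\sin^2(\omega/2)$ with $0<\omega\le\delta$. In each coordinate, define
$$\zeta_k=\frac{g_k+g_{k+1}}{2\cos(\omega/2)}+2\mathrm i\sin(\omega/2)\,d_k.$$
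Then $\|\zeta_k\|^2\le Cr_k$. For momentum one, $|\zeta_k|^2$ is the familiar conserved energy of the Störmer-Verlet scheme [18]. For a function $\phi$, put
$$Y_k(\phi)=\frac1{r_k}\sum_\omega\sin\omega\,\operatorname{Im}\left(\phi(\omega)\zeta_k^2\right),$$
where the sum runs over the coordinates. Finally, set
$$J_k=\|\zeta_k\|^2/r_k-1,\qquad y_k=Y_k\left(\tfrac{\mathrm i}2\tan\tfrac\omega2\right),\qquad y_k'=Y_k\left(\tfrac12\tan^2\tfrac\omega2\right).$$

**Lemma 3.1.** *We have $u_k=Y_k(1)$ and*
$$\|\zeta_{k+1}-e^{-\mathrm i\omega}\zeta_k\|\le C\xi_k\sqrt{r_k}.\tag{3.1}$$
*With $J_k^-=h_k+u_k/2$ and $J_k^+=\tau_k^2\nu_kh_k-\tau_ku_k/2$,*
$$J_k=J_k^-+y_k,\qquad J_{k+1}=J_k^++y_k+e_k,\qquad|e_k|\le C\xi_k(|y_k|+|y_k'|+\delta^2\xi_k).\tag{3.2}$$

*Proof.* In each coordinate,
$$g_k=\operatorname{Re}(e^{\mathrm i\omega/2}\zeta_k),\qquad g_{k+1}=\operatorname{Re}(e^{-\mathrm i\omega/2}\zeta_k),\qquad\lambda d_k^2=(\operatorname{Im}\zeta_k)^2.$$
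Therefore
$$g_{k+1}^2-g_k^2=\sin\omega\operatorname{Im}\zeta_k^2,\qquad\frac{g_k^2+g_{k+1}^2}2+\lambda d_k^2=|\zeta_k|^2-\sin^2\tfrac\omega2\operatorname{Re}\zeta_k^2.$$
Summation gives $u_k=Y_k(1)$ and the first identity in (3.2).

Let $\beta=\tau_k\nu_k$. If $\beta=1$, then $g_{k+2}=2\cos\omega\,g_{k+1}-g_k$, so $\zeta_{k+1}=e^{-\mathrm i\omega}\zeta_k$. A general $\beta$ adds $(\beta-1)d_k$ to $d_{k+1}$ and $\lambda(\beta-1)d_k$ to $g_{k+2}$. Hence
$$\zeta_{k+1}=e^{-\mathrm i\omega}\zeta_k+\mathrm i(\beta-1)\frac{e^{-\mathrm i\omega/2}}{\cos(\omega/2)}\operatorname{Im}\zeta_k.$$
This proves (3.1), and it gives
$$|\zeta_{k+1}|^2-|\zeta_k|^2=\left[\beta^2-1+(\beta-1)^2\tan^2\tfrac\omega2\right](\operatorname{Im}\zeta_k)^2-(\beta-1)\tan\tfrac\omega2\operatorname{Im}\zeta_k^2.$$
Use $\tan\frac\omega2=\frac12\sin\omega\,(1+\tan^2\frac\omega2)$, sum over the coordinates, and insert the formula for $J_k$. We obtain
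$$\nu_kJ_{k+1}=\beta^2h_k-\beta u_k/2+y_k-(\beta-1)y_k'+O(\delta^2\xi_k^2).$$
Division by $\nu_k$ completes the proof. $\square$

The terms $y_k$ and $y_k'$ need not be small compared with $\xi_k$ at a given step. The next lemma shows that they are small in mean square, by reconstructing them from the values of $u$ at other steps.

**Lemma 3.2.** *Let $\phi$ be smooth on $(-\pi,\pi)$, with $\phi(0)=0$ and $\phi(-\omega)=\overline{\phi(\omega)}$. Then $\sum_kY_k(\phi)^2\le C_\phi\delta^2X$. In particular,*
$$\sum_k(\xi_k|y_k|+|e_k|)\le C\delta X.\tag{3.3}$$

*Proof.* Put $\tilde\xi_l=\xi_l$ for $1\le l\le N$, $\tilde\xi_0=\tilde\xi_{N+1}=1$, and $\tilde\xi_l=0$ otherwise. For $1\le k\le N$ and $j\in\mathbb Z$, let $W_{k,j}$ be the sum of $\tilde\xi_l$ over all $l$ between $k$ and $k+j$, endpoints included. We claim that
$$|Y_k(e^{-2\mathrm ij\omega})|\le C(\tilde\xi_{k+j}+\delta W_{k,j}).\tag{3.4}$$
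The left side is always at most $C\delta$, so we may assume $W_{k,j}<1$. Then $1\le k+j\le N$, and $r_l\le Cr_k$ for all $l$ between $k$ and $k+j$. Summing (3.1), forward or backward, gives
$$\|\zeta_{k+j}-e^{-\mathrm ij\omega}\zeta_k\|\le CW_{k,j}\sqrt{r_k}.$$
Thus $Y_k(e^{-2\mathrm ij\omega})$ differs from $u_{k+j}r_{k+j}/r_k$ by at most $C\delta W_{k,j}$. This proves (3.4).

Fix a smooth even real function $\chi$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Extend $\phi(\omega)\chi(\omega/\delta)$ from $[-\pi/2,\pi/2]$ with period $\pi$, and expand it as $\sum_jc_je^{-2\mathrm ij\omega}$. The symmetry of $\phi$ makes every $c_j$ real. The function is $O(\delta)$, its third derivative is $O(\delta^{-2})$, and its support in one period has length at most $4\delta$. Hence
$$|c_j|\le C_\phi\delta^2(1+\delta|j|)^{-3}.$$
All frequencies lie in $(0,\delta]$, so $Y_k(\phi)=\sum_jc_jY_k(e^{-2\mathrm ij\omega})$. By (3.4) and Minkowski's inequality,
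$$\Big(\sum_kY_k(\phi)^2\Big)^{1/2}\le C\sqrt X\sum_j|c_j|\,(1+\delta+\delta|j|)\le C_\phi\delta\sqrt X.$$
Finally, (3.3) follows from (3.2) and the Cauchy-Schwarz inequality. $\square$

**Lemma 3.3.** *Let $D=\log(r_1/r_{N+1})$.*

- (i) *If $t>1$, $p=1-h_*$ and $\gamma=2h_*/p$, then $c\sum_k\xi_k^2\le\gamma S_N+D+C$.*
- (ii) *If $t=1$, then $\sum_k\xi_k^2\le C(1+\max\{D,0\})$.*

*Proof.* (i) Define
$$Q=\frac{1/2+1/T-h_*}{p\,(h_*^2+p/T)}>0,\qquad s=1+ph_*Q,\qquad\Phi(J)=\frac\gamma{2s}\log\left(h_*^{2s}+|J|^{2s}\right).$$
Then $\Phi\in C^2(\mathbb R)$, $\Phi'(h_*)=1/p$ and $\Phi''(h_*)=Q$. Regard $\tau$ and $J^\pm$ as functions of $(h,u)$, and let
$$G(h,u)=\gamma\log\tau-\log(1+u)+\Phi(J^-)-\Phi(J^+).$$
We claim that there is $u_0>0$, independent of $\delta$, such that
$$G(h,u)\ge c(|h-h_*|+|u|)^2\qquad(0\le h\le\bar h,\ |u|\le u_0).\tag{3.5}$$

Near $(h_*,0)$, use the coordinate $\eta=-\log\tau$, so that $h=h_*+(h_*+1/T)\eta+O(\eta^2)$. Then
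$$J^--J^+=2h_*\eta+pu+\frac{2\eta^2}T-\left(\frac12+\frac1T-h_*\right)\eta u+o(\eta^2+u^2),$$
$$J^-+J^+-2h_*=\frac{2\eta}T+h_*u+O(\eta^2+u^2).$$
In the expansion of $G$, the linear terms cancel by the choice of $\gamma$, and the term $\eta u$ cancels by the choice of $Q$. What remains is
$$G=\frac2T\left(\frac1p+Qh_*\right)\eta^2+\frac{1+Qph_*}2\,u^2+o(\eta^2+u^2).$$
So (3.5) holds near $(h_*,0)$.

By compactness, it now suffices to show that $G(h,0)>0$ for $h\ne h_*$. We have $G(0,0)=\gamma\log t>0$. For $h>0$,
$$G(h,0)=\Gamma(h)-\Gamma(\tau^2h),\qquad\Gamma(h)=\frac\gamma{2s}\log\cosh\left(s\log\frac h{h_*}\right).$$
The map $\log h\mapsto\log(\tau^2h)$ fixes $\log h_*$, and its derivative $(1-Th)/(1+Th)$ lies in $(-1,1)$. It therefore strictly reduces $|\log(h/h_*)|$, and (3.5) follows.

By (3.2) and $|J_k^+-J_k^-|\le C\xi_k$,
$$\Phi(J_{k+1})-\Phi(J_k)=\Phi(J_k^+)-\Phi(J_k^-)+O(\xi_k|y_k|+|e_k|).$$
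The $J_k$ are bounded. Summing (3.5) and using (3.3), we get $\gamma S_N+D\ge c\sum_k\xi_k^2-C-C\delta X$. This gives (i) for small $\delta$.

(ii) Here $h_*=0$, and (3.2) gives
$$J_k-J_{k+1}=u_k+(1-\tau_k^2)h_k+O(h_k|u_k|)-e_k,\tag{3.6}$$
with $ch_k^2\le(1-\tau_k^2)h_k\le Ch_k^2$. Sum (3.6), and use $u_k\ge\log\nu_k$, Young's inequality and (3.3). This yields
$$\sum_kh_k^2\le C\Big(1+\max\{D,0\}+\sum_ku_k^2+\delta X\Big).\tag{3.7}$$
Next multiply (3.6) by $u_k$ and sum by parts. Since $|u_k|\le3\delta$,
$$\sum_ku_k^2\le\sum_{k=2}^NJ_k(u_k-u_{k-1})+C\delta X.$$
By (3.1), $u_{k+1}-u_k=Y_k(e^{-2\mathrm i\omega}-1)+O(\delta\xi_k)$. Also $|J_k|\le\xi_k+|y_k|$. Lemma 3.2 therefore gives $\sum_ku_k^2\le C\delta X$. With (3.7), this proves (ii) for small $\delta$. $\square$

We can now prove the rates on quadratics.

**Theorem 3.1.** *Every model sequence satisfies $\|g_{N+1}\|\le\varepsilon^{-C}e^{-\rho(\varepsilon)N}\|g_1\|$ for all $N\ge1$, where*
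$$\rho(\varepsilon)=\begin{cases}c\,\varepsilon,&t<1,\\ c\,\varepsilon^{2/3},&t=1,\\ (1-C\varepsilon^{1/4})\sqrt{(t-1)\varepsilon/T},&t>1.\end{cases}\tag{3.8}$$
*The numbers $\ell_0,c,C$ do not depend on $H$ or on the dimension, and $C\varepsilon^{1/4}\le1/2$.*

*Proof.* Let $\Lambda=\log(f_1/f_{N+1})+C_0\log(1/\varepsilon)$ with a large constant $C_0$. The ratios $r_1/r_{N+1}$ and $f_1/f_{N+1}$ agree up to a factor $1/\varepsilon$, so it suffices to prove $\Lambda\ge2\rho N$. By Lemma 2.1,
$$\sum_kq_{k+1}\le\frac\Lambda{2\varepsilon}+\frac N2.\tag{3.9}$$
Since $q_k\ge1$, this gives $N\le\sum_kq_{k+1}\le\Lambda/\varepsilon$, which settles the case $t<1$.

If $t=1$, Lemma 3.3(ii) gives $-S_N\le T_+\sum_kh_k\le C\sqrt{N\Lambda}$. By (2.3),
$$N^2\le\sum_kq_{k+1}\sum_k\frac1{q_{k+1}}\le\frac{C\Lambda}\varepsilon\left(\sqrt{N\Lambda}+\Lambda\right).$$
So either $\Lambda\ge N$ or $\Lambda^{3/2}\ge c\varepsilon N^{3/2}$. In both cases $\Lambda\ge c\varepsilon^{2/3}N$.

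Let $t>1$. By (2.3), $S_N\le\frac12\log(1/\varepsilon)$. For large $C_0$, Lemma 3.3(i) and (2.3) then give
$$\sum_k\xi_k^2\le C\Lambda,\qquad\sum_k\frac{1-\tau_kh_k}{q_{k+1}}\le\frac\Lambda\gamma.$$
Since $\sqrt{1-\tau_kh_k}\ge\sqrt p-C\xi_k$, the Cauchy-Schwarz inequality and (3.9) yield
$$N\sqrt p-C\sqrt{N\Lambda}\le\left[\frac\Lambda\gamma\left(\frac\Lambda{2\varepsilon}+\frac N2\right)\right]^{1/2}.$$
Write $\Lambda=2zN$ and recall that $2/\gamma=p/h_*$. It follows that $z\ge\sqrt{h_*\varepsilon}\,(1-C\sqrt z)$. If $z\le\sqrt\varepsilon$, this is (3.8). If $z>\sqrt\varepsilon$, then (3.8) is immediate. A last reduction of $\delta$ ensures $C\varepsilon^{1/4}\le1/2$. $\square$

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, $0<\alpha\le\ell_0/L$, and $0<\rho'<\rho(\alpha\mu)$. There are a neighborhood $U$ of $x^*$ and a number $C'$ such that, from every noncritical $x^1\in U$, Algorithm 2.1 converges to a critical point $x^\infty$ and satisfies, for all $i$ and $k$,*
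$$F_i(x^{k+1})\le F_i(x^k)-\frac\alpha2\|v^k\|^2,\qquad\|v^k\|+\|x^k-x^\infty\|\le C'e^{-\rho'k}\|v^1\|.$$
*The number $\ell_0$ and the constants in (3.8) depend only on $t_1,t_2,M,a,b$.*

*Proof.* Put $H=\alpha A$, $\varepsilon=\alpha\mu$, $g_k=-\Pi v^k$ and $d_k=\Pi d^k$, and define $h_k$ as in the model. Let
$$q_k^i=-\frac{\langle\nabla F_i(x^k),d^k\rangle}{\|v^k\|^2},\qquad h_k^i=\frac{\langle\nabla F_i(x^{k+1})-\nabla F_i(x^k),d^k\rangle}{\|v^k\|^2}.$$
By Lemma 1.1, near $x^*$ we have
$$q_{k+1}^i=1+\hat\tau_k(q_k^i-h_k^i),\qquad\hat\tau_k=\frac{t_1}{1+t_2\sigma_{k+1}/\|v^k\|^2}.\tag{3.10}$$
Call $k$ *regular* if $h_k\le\bar h$ and $q_k^i\ge1$ for all $i$. In case (A2), require also that $\min_iq_k^i$ be attained in $I=\{i:A_i=bA\}$. The index $1$ is regular when $x^1$ is near $x^*$.

In the rest of the proof, $O(\cdot)$ may depend on $F$ and $\alpha$. The symbol $o(1)$ tends to zero as $R\to0$, uniformly over regular indices with $\|x^k-x^*\|\le R$.

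We first compare one iteration with a model step. At a regular index, the $q_k^i$ are positive and
$$\sum_iw_i(x^k)q_k^i=\frac{\langle v^k,d^k\rangle}{\|v^k\|^2}\ge1.\tag{3.11}$$
Hence $|\langle\nabla F_i(x^k),d^k\rangle|=O(\|v^k\|\|d^k\|)$ for every $i$. The vectors $\nabla F_i(x^*)$ span $E^\perp$, so $\|d^k-d_k\|=o(1)\|d^k\|$. From (3.11) and the bound on $h_k$, we get $\|v^k\|\le\|d^k\|=O(\|v^k\|)$ and $h_k\ge\varepsilon-o(1)$. Taylor's formula and Lemma 1.1 now give
$$g_{k+1}=g_k+Hd_k+o(1)\|g_k\|,$$
$$h_k^i=\frac{\alpha\langle d_k,A_id_k\rangle}{\|g_k\|^2}+o(1),\qquad\frac{\langle v^k-v^{k+1},d^k\rangle}{\|v^k\|^2}=h_k+o(1).$$
In particular, $v^{k+1}\ne0$. Moreover,
$$\frac{\psi(x^{k+1},d^k)-\psi(x^k,d^k)}{\|v^k\|^2}=\max_i(h_k^i-q_k^i)-\max_i(-q_k^i)\in\left[\min_ih_k^i,\ \max_ih_k^i\right].\tag{3.12}$$
In cases (A1) and (A3), it follows that
$$t_2\sigma_{k+1}/\|v^k\|^2=T_kh_k+o(1)\quad\text{for some }T_k\in[T_-,T_+].\tag{3.13}$$
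In case (A2), $h_k^j<h_k^i$ for $j\notin I$, $i\in I$ and small $R$, because $h_k\ge\varepsilon-o(1)$. Both maxima in the difference (3.12) are then attained in $I$, so (3.13) holds with $T=t_2b$. By (3.10), $\min_iq_{k+1}^i$ is also attained in $I$.

Thus, after division by $\|g_k\|$, the pair $(g_{k+1},d_{k+1})$ differs by $o(1)$ from the result of a model step. For small $R$, Lemma 2.1(i) gives $h_{k+1}\le\bar h$. Also $h_k^i\le b\bar h+o(1)\le1/2$, so (3.10) shows that $k+1$ is regular. The required decrease follows from
$$F_i(x^{k+1})-F_i(x^k)=-\alpha\|v^k\|^2\left(q_k^i-h_k^i/2+o(1)\right).$$

It remains to prove the rate. Fix $N$ so large that the factor $\varepsilon^{-C}e^{-\rho(\varepsilon)N}$ in Theorem 3.1 is below $e^{-\rho'N}$. We claim that, for small $R$, every regular $k$ with $\|x^k-x^*\|\le R$ satisfies
$$\|v^{k+N}\|\le e^{-\rho'N}\|v^k\|.\tag{3.14}$$
Otherwise, take violating blocks of $N$ steps with $R\to0$. Their iterates lie within $O(R)$ of $x^*$, and their indices are regular. Divide the pairs $(g,d)$ of each block by the norm of its first $g$. A subsequence converges to $N$ model steps, with $h_1\le\bar h$ and, by (3.11), $q_1\ge1$. This limit contradicts Theorem 3.1.

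By (3.14), $\|d^k\|=O(\|v^k\|)=O(e^{-\rho'k}\|v^1\|)$ as long as the iterates stay within $R$ of $x^*$. Their path has length $O(\|v^1\|)$, so they never leave this ball if $U$ is small enough. Summing the remaining steps bounds $\|x^k-x^\infty\|$, and $v(x^\infty)=0$ by continuity. $\square$

For convex quadratic objectives, the starting point can be arbitrary.

**Corollary 3.1.** *Let the $F_i$ be quadratics with Hessians $Q_i\succ0$ such that $Q_i\preceq BQ_j$ for all $i,j$. Let $t_1>1$, $t_2\ge Bt_1^2$, $M\ge B$, $T=t_2M$, and $\alpha\|Q_i\|\le\ell_0$ for all $i$. From any starting point, Algorithm 2.1 decreases every objective at every step, and it either stops or converges to a critical point $x^*$. In the latter case, if $x^*$ is nondegenerate, then $\limsup_k\|v^k\|^{1/k}\le e^{-\rho(\alpha\mu)}$.*

*Proof.* Let $\hat h_k=\max_ih_k^i$, so that $\hat h_1\le\delta^2$. Suppose $\hat h_k\le1/2$. By (3.12), $\hat\tau_k\le t_1/(1+t_1^2\hat h_k)$, whence $\hat\tau_k\hat h_k^{1/2}\le1/2$. The least-norm property gives
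$$\|v^{k+1}\|\le\|v^k\|+\alpha\max_i\|Q_id^k\|\le(1+\delta)\|v^k\|.$$
As in (2.4), $\hat h_{k+1}^{1/2}\le\delta+(1+\delta)/2$. Hence $\hat h_k\le1/2$ for all $k$.

Relation (3.10) holds everywhere with "$\ge$" in place of its first equality. So $q_k^i\ge1$, and every $F_i$ decreases by at least $\alpha\|v^k\|^2/2$. An infinite run is therefore bounded, with $v^k\to0$. Its accumulation points are critical and share one value of $F$. Each is the unique minimizer of a convex combination of the $F_i$, so they coincide.

If the limit is nondegenerate, then (A3) holds, since $0<a\le b\le B$. For large $k$, we have $h_k\le1$. The comparison with a model step in the proof of Theorem 3.2 uses only such a bound and $q_k^i\ge1$. By the last sentence of Lemma 2.1(i), all large indices are regular. Now apply (3.14) for each $\rho'<\rho(\alpha\mu)$. $\square$

## 4 Worst-case examples

Let $A_0$ be symmetric with extreme eigenvalues $\mu>0$ and $L$. Let $\mathbf e_1,\dots,\mathbf e_m$ be the canonical basis of $\mathbb R^m$, with mean $\bar z$. Consider
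$$F_i(y,z)=\tfrac12\langle y,A_0y\rangle+\tfrac\mu2\|z-\mathbf e_i\|^2,\qquad i=1,\dots,m.\tag{4.1}$$
The point $(0,\bar z)$ is nondegenerate, with $a=b=1$ and $\kappa=L/\mu$. Start at $(y^1,\bar z)$, where $y^1$ is an arbitrarily short eigenvector of $A_0$ for $\mu$. Put $\varepsilon=\alpha\mu$ and
$$\rho_\infty=\limsup_{N\to\infty}\frac1N\log\frac{\|v^1\|}{\|v^{N+1}\|}.$$

We recall the other parameters of [4, 5]. MVCD replaces $\|v^{k-1}\|^2$ in (0.1) by $-\psi(x^{k-1},d^{k-1})$. VFR is
$$\beta_k=\frac{\lambda_1\|v^k\|^2}{\lambda_2|\psi(x^k,d^{k-1})|+\lambda_3\|v^{k-1}\|^2},\qquad\lambda_1,\lambda_2,\lambda_3>0.$$
MVPRP+, Nhyb1 and Nhyb2 take $\beta_k=0$ whenever $\|v^k\|^2+\psi(x^{k-1},v^k)\le0$.

**Proposition 4.1.** *Fix the parameters of the method. For the above start and all sufficiently small $\varepsilon$, the following hold.*

- (i) *Algorithm 2.1 has $\rho_\infty\le C\varepsilon$ if $t_1<1$, and $\rho_\infty\le C\varepsilon^{2/3}$ if $t_1=1$.*
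- (ii) *If $t_1>1$, $t_2\ge t_1^2$ and $T=t_2\max\{1,M\}$, it has $\rho_\infty\le(1+C\varepsilon^{1/4})\sqrt{(t_1-1)\varepsilon/T}$.*
- (iii) *With the constant step $\alpha$, MVCD, VFR, MVPRP+, Nhyb1 and Nhyb2 all have $\rho_\infty\le C\varepsilon$.*

*Proof.* For all these methods, $z$ stays at $\bar z$ and $y$ stays on the line through $y^1$. With $\tau_k=\beta_{k+1}\|v^k\|^2/\|v^{k+1}\|^2$ and $q_1=1$,
$$d^k=q_kv^k,\qquad v^{k+1}=(1-\varepsilon q_k)v^k,\qquad q_{k+1}=1+\tau_kq_k(1-\varepsilon q_k).$$
For Algorithm 2.1, this is a model sequence with $h_k=\varepsilon q_k^2$ and $T=t_2\max\{1,M\}$.

(i) If $t_1<1$, then $q_k\le1/(1-t_1)$. If $t_1=1$, then $q_{k+1}\le1+q_k/(1+T\varepsilon q_k^2)$. Let $\hat q=(2/(T\varepsilon))^{1/3}$. For $q_k\le\hat q$, we get $q_{k+1}\le\hat q+1$. For $q_k\in[\hat q,\hat q+1]$ and small $\varepsilon$, we have $T\varepsilon q_k^3\ge2\ge1+T\varepsilon q_k^2$, so $q_{k+1}\le q_k$. Hence $\varepsilon q_k\le C\varepsilon^{2/3}$.

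(ii) Here $\varepsilon q_k=\sqrt{\varepsilon h_k}\le\sqrt\varepsilon$, so $D\le C\sqrt\varepsilon N$. Lemma 3.3(i) and (2.3) give $\sum_k\xi_k^2\le C(\sqrt\varepsilon N+\log(1/\varepsilon))$. The upper limit of the means of $\sqrt{h_k}$ is thus at most $\sqrt{h_*}+C\varepsilon^{1/4}$. Now use $-\log(1-x)\le x+x^2$ for $0\le x\le1/2$.

(iii) By induction, $1\le q_k\le1+t_1$ for MVCD and $1\le q_k\le1+\lambda_1/\lambda_2$ for VFR. For the other three methods, $q_{k-1}=1$ implies
$$\|v^k\|^2+\psi(x^{k-1},v^k)=\langle v^k,v^k-v^{k-1}\rangle<0.$$
Hence $\beta_k=0$ and $q_k=1$. $\square$

With $\alpha=\ell_0/L$, Proposition 4.1 matches Theorems 3.1 and 3.2 in all three exponents. For $t_1>1$ and equal Hessians, it also matches the leading constant.

## 5 Conclusions

With a small constant step, the MVFR method has an acceleration threshold at $t_1=1$. Its worst-case cost per digit on quadratics has order $\kappa$ below the threshold, $\kappa^{2/3}$ at it, and $\sqrt\kappa$ above it when $t_2\ge t_1^2$. Under Assumption 3.1, the same rates hold locally for vector problems while all objectives decrease.

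For $t_1>1$ and non-proportional reduced Hessians, we prove acceleration only with the safeguard, and we do not know whether it is necessary. We have not computed the admissible step $\ell_0$ explicitly. For nonquadratic objectives, our results are local.

## 参考文献 (References)

[1] Fletcher, R., Reeves, C.M.: *Function minimization by conjugate gradients*. Comput. J. 7, 149-154 (1964)

[2] Lucambio Pérez, L.R., Prudente, L.F.: *Nonlinear conjugate gradient methods for vector optimization*. SIAM J. Optim. 28(3), 2690-2720 (2018)

[3] Lucambio Pérez, L.R., Prudente, L.F.: *On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization*. arXiv:2611.37617 (2026)

[4] Yahaya, J., Kumam, P.: *Efficient hybrid conjugate gradient techniques for vector optimization*. Res. Control Optim. 14, 100348 (2024)

[5] Luo, Y.X., Peng, W.G.: *Two novel hybrid conjugate gradient methods for nonconvex vector optimization*. Preprint, Southwest University

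[6] Chen, Y., Kuang, K., Yan, X.: *A modified PRP-type conjugate gradient algorithm with complexity analysis and its application to image restoration problems*. J. Comput. Appl. Math. 427, 115105 (2023)

[7] Sun, J., Zhang, J.: *Global convergence of conjugate gradient methods without line search*. Ann. Oper. Res. 103, 161-173 (2001)

[8] Chen, W., Zhao, Y., et al.: *Conjugate gradient methods without line search for multiobjective optimization*. arXiv preprint (2023)

[9] Fliege, J., Vaz, A.I.F., Vicente, L.N.: *Complexity of gradient descent for multiobjective optimization*. Optim. Methods Softw. 34(5), 949-959 (2019)

[10] Tanabe, H., Fukuda, E.H., Yamashita, N.: *An accelerated proximal gradient method for multiobjective optimization*. Comput. Optim. Appl. 86, 421-455 (2023)

[11] Polyak, B.T.: *Some methods of speeding up the convergence of iteration methods*. USSR Comput. Math. Math. Phys. 4(5), 1-17 (1964)

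[12] Wang, B., Ye, Q.: *Stochastic gradient descent with nonlinear conjugate gradient-style adaptive momentum*. arXiv:2012.02188 (2020)

[13] Goujaud, B., Taylor, A., Dieuleveut, A.: *Quadratic minimization: from conjugate gradient to an adaptive Heavy-ball method with Polyak step-sizes*. arXiv:2210.06367 (2022)

[14] Cavalcanti, J.V., Lessard, L., Wilson, A.C.: *Adaptive acceleration without strong convexity priors or restarts*. arXiv:2506.13033 (2025)

[15] Fliege, J., Svaiter, B.F.: *Steepest descent methods for multicriteria optimization*. Math. Methods Oper. Res. 51(3), 479-494 (2000)

[16] Al-Baali, M.: *Descent property and global convergence of the Fletcher-Reeves method with inexact line search*. IMA J. Numer. Anal. 5(1), 121-124 (1985)

[17] Berendsen, H.J.C., Postma, J.P.M., van Gunsteren, W.F., DiNola, A., Haak, J.R.: *Molecular dynamics with coupling to an external bath*. J. Chem. Phys. 81, 3684-3690 (1984)

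[18] Hairer, E., Lubich, C., Wanner, G.: *Geometric numerical integration illustrated by the Störmer-Verlet method*. Acta Numer. 12, 399-450 (2003)
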